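# The Cost of Non-Terminating Programs in DLTL Constraints: A Tight Trade-off between Depth and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how large a formula of Dynamic Linear Time Temporal Logic (DLTL) must be to state that a regular program is repeated forever, when no auxiliary actions or fluents are available. Until operators are indexed by automata, and size is the number of distinct subformulas and derived formulas, as in the ASP encoding of Giordano, Martelli and Theseider Dupré. We exhibit a program of length $O(n)$, over five actions and without stars, for which the least size at nesting depth at most $d$ is $d^{\Theta(n/d)}$, for $2\le d\le n$. Hence constant depth requires exponential size, and polynomial size requires depth $\Omega(n)$. With unrestricted depth, the least size for this program is $\Theta(n^2)$. The lower bounds are unconditional. A construction for arbitrary programs shows that, for $14\le d\le n$, no program of length $n$ is harder, up to the constant in the exponent.

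**Keywords:** Temporal Logic, Answer Set Programming, Non-terminating Programs, Succinctness.

## 1 Introduction

An agent or a controller is often specified by giving the body $\pi$ of a loop that it executes forever. A temporal action language meant for such systems should therefore be able to state that the action sequence is an execution of $\pi^\omega$.

Giordano, Martelli and Theseider Dupré (2013) combine temporal answer sets with constraints written in DLTL, whose modalities are indexed by regular programs. Infinite computations are one of their main motivations, and they relate their language to the logic of non-terminating Golog programs of Claßen and Lakemeyer (2008). The programs of DLTL, however, have only finite executions. The loop of their mail delivery agent is described with the help of an extra action, $begin$, which marks the start of each iteration. For expressiveness this marker is unnecessary, since every $\omega$-regular set of action sequences is defined by a DLTL formula of constant nesting depth (Henriksen and Thiagarajan 1999). That translation passes through deterministic automata and has at least an exponential cost.

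In this paper we ask how far this cost can be reduced. We measure a constraint by the number of formulas that the ASP encoding evaluates in each state. We construct a loop body of length $O(n)$ whose infinite iteration, without auxiliary actions or fluents, needs size $d^{\Omega(n/d)}$ at depth $d$, for $2\le d\le n$. So the exponential cost is unavoidable at constant depth, although the property has a nondeterministic safety automaton with $n+1$ states. We also give a construction that attains this bound, up to the constant in the exponent. At linear depth it yields a constraint of polynomial size for every program.

The lower bound rests on the following observation. The ways of parsing an action sequence into executions of the loop body can simulate a machine that permutes and copies $n$ registers. A run of a small automaton constrains only a few registers at a time. By giving up a few registers, we can therefore make all the innermost modalities of a formula useless, and we can repeat this once for each level of nesting.

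Section 2 recalls DLTL and fixes the size measure. Section 3 presents the example and states the results. Section 4 reduces the lower bounds to two elimination properties, and Section 5 describes the matching construction. Section 6 contains conclusions and related work. The longer proofs are in the appendices.

## 2 Dynamic Linear Time Temporal Logic

Let $\Sigma$ be a finite set of actions. *Programs* are regular expressions over $\Sigma$, built with $+$, $;$ and $*$, and $[[\pi]]$ is the language of $\pi$. A *model* consists of a sequence $\sigma=\sigma_0\sigma_1\ldots\in\Sigma^\omega$ and a set of true fluents for each position $x\in\mathbb N$. We write $\sigma[x,y)$ for $\sigma_x\ldots\sigma_{y-1}$.

Following Section 7 of Giordano et al. (2013), we index until operators by $\varepsilon$-free nondeterministic automata $\mathcal A=(Q,\delta,Q_F)$ with an initial state $q$:

$$\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\vee\varphi \mid \varphi\;\mathcal U^{\mathcal A(q)}\varphi .$$

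The formula $\alpha\,\mathcal U^{\mathcal A(q)}\beta$ holds at $x$ if there is $y\ge x$ such that $\delta(q,\sigma[x,y))$ meets $Q_F$, $\beta$ holds at $y$, and $\alpha$ holds at $x,\ldots,y-1$. We put $\langle\mathcal A(q)\rangle\beta=\top\,\mathcal U^{\mathcal A(q)}\beta$ and $[\mathcal A(q)]\beta=\neg\langle\mathcal A(q)\rangle\neg\beta$. A program used as an index stands for an equivalent automaton, and $\Box=[\Sigma^*]$. A program with $\ell$ occurrences of actions has an automaton with $\ell+1$ states, its position automaton.

**Definition 1.** The *closure* of $\varphi$ is the least set that contains $\varphi$, is closed under subformulas, and with $\alpha\,\mathcal U^{\mathcal A(q)}\beta$ contains the *derived* formulas $\alpha\,\mathcal U^{\mathcal A(q')}\beta$ for all $q'$ reachable from $q$. The *size* of $\varphi$ is the cardinality of its closure. Its *depth* is the nesting depth of until operators. The until formulas of the closure that have the same $\alpha$, $\mathcal A$ and $\beta$ form a *component*.

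The ASP encoding has one $sat$ atom per state for each member of the closure. Repeated subformulas are counted once, so lower bounds on size also hold, up to a constant factor, for the ordinary length of formulas written with programs.

## 3 Non-terminating programs as constraints

Let $\pi^\omega$ be the set of concatenations of infinitely many non-empty words of $[[\pi]]$. A formula *defines* $\pi^\omega$ if it holds at position $0$ of exactly those models whose action sequence is in $\pi^\omega$.

**Example 1.** Suppose that the words of $[[\pi]]$ are non-empty and that none is a proper prefix of another, as for the cycle of the mail delivery agent. Then $[\pi^*]\langle\pi\rangle\top$ defines $\pi^\omega$. In general this formula is too strong. For $\pi=a+a;b$ it rejects $(ab)^\omega\in\pi^\omega$, because the execution $a$ leads to a dead end.

**Example 2.** Let $\Sigma=\{short,mid,long,fork,halt\}$. For $n\ge3$, let

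$$\pi_n=short;\Sigma^{n-2}\;+\;(mid+fork);\Sigma^{n-1}\;+\;(long+fork);\Sigma^{n},$$

where $\Sigma^j$ is a sequence of $j$ copies of the sum of all actions. The first action of an iteration announces its duration: $n-1$ steps for $short$, $n$ for $mid$, $n+1$ for $long$, and either $n$ or $n+1$ for $fork$. No iteration starts with $halt$.

The program has length $O(n)$. An automaton with states $0,\ldots,n$ can count down the steps left in the current iteration, and $\pi_n^\omega$ is the set of sequences on which it has an infinite run from $0$.

Our main result is that the dead ends of $\pi_n$ cannot be handled by a formula that is both small and shallow.

**Theorem 1.** *Let $n\ge40$ and $1\le d\le n/8$. Every formula of depth at most $d$ that defines $\pi_n^\omega$ has a component with at least $(4d)^{\lfloor n/(8d)\rfloor}$ members.*

The bound thus applies to a single automaton in the formula, however many subformulas there are. For fixed $c\ge1$ and large $n$, if all the automata have at most $n^c$ states, then the depth is at least $n/(32c)$.

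**Theorem 2.** *For $n\ge40$, every formula defining $\pi_n^\omega$ has size at least $n^2/100$. Some formula of size $O(n^2)$ and depth $O(n)$ defines $\pi_n^\omega$.*

For the general upper bound, a *loop automaton* for $\pi$ is an automaton for $[[\pi^*]]$ whose initial state $q_0$ is its only final state. One is obtained from the position automaton of $\pi$, without new states, by giving each transition into a final state a parallel transition into $q_0$.

**Theorem 3.** *Let $\pi$ have a loop automaton with $m$ states, let $1\le k\le m$, and let $N=\sum_{j=1}^k\binom mj$. Then $\pi^\omega$ is defined by a formula without fluents, of depth at most $6\lfloor m/k\rfloor+8$ and size $O(mN^2)$. In particular, size $O(m^3)$ is achieved at depth $O(m)$, and size $d^{O(m/d)}$ is achieved at depth at most $d$, for $14\le d\le m$.*

**Corollary 1.** *For $n\ge40$ and $2\le d\le n$, the least size of a formula of depth at most $d$ defining $\pi_n^\omega$ is $d^{\Theta(n/d)}$.*

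The lower bound in the corollary follows from Theorem 1 for $d\le n/8$, and from Theorem 2 otherwise. The upper bound follows from Theorem 3 for $d\ge14$. For $d<14$, a formula of depth one and size $O(2^n)$ states that the subset construction for the countdown automaton never reaches the empty set.

Bounded model checking only inspects ultimately periodic models, but this does not avoid the lower bounds. Two $\omega$-regular sets with the same ultimately periodic members are equal (Büchi 1962). Hence a constraint that is correct for every bound defines $\pi_n^\omega$.

## 4 Stratified evaluators and registers

We first isolate the feature of the predicate $sat$ on which the lower bounds depend: it is stratified, and each rule has at most one recursive premise. For a relation $M$ and a set $X$, put $M[X]=\{p:(p,q)\in M\text{ for some }q\in X\}$.

**Definition 2.** An *evaluator* over a finite alphabet $\Gamma$ has a finite set $C$ of *atoms*, partitioned into *strata* $C_1,\ldots,C_d$ with $d\ge0$. Each stratum is partitioned into *components*. For each $i$, each $a\in\Gamma$ and each $\nu\subseteq C_{<i}=C_1\cup\dots\cup C_{i-1}$, the evaluator has

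- a set $F_i(a,\nu)\subseteq C_i$;
- a relation $M_i(a,\nu)$ on $C_i$ that only relates atoms of the same component.

On a word $w\in\Gamma^\omega$, the sets $V(x)\subseteq C$, for $x\in\mathbb N$, are defined stratum by stratum as the least solution of

$$V(x)\cap C_i=F_i(w_x,\nu)\cup M_i(w_x,\nu)[V(x+1)\cap C_i],\qquad \nu=V(x+1)\cap C_{<i}.\tag{1}$$

The word is accepted if $V(0)$ belongs to a specified family of subsets of $C$.

Thus an atom is in $V(x)$ exactly when a finite chain of $M_i$-steps leads from it to an atom of $F_i$. We abbreviate (1) as $V(x)=\tau_{w_x}(V(x+1))$, and extend $\tau$ to words by $\tau_{uv}=\tau_u\circ\tau_v$.

**Lemma 1.**

1. *For every formula $\varphi$ there is an evaluator accepting the action sequences that satisfy $\varphi$ when all fluents are false. Its components are those of $\varphi$. They may be grouped into strata by depth, or each may be a stratum of its own.*
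2. *If an evaluator accepts $L\subseteq\Gamma^\omega$ and $h:\Gamma'\to\Gamma^+$ is a substitution, then $h^{-1}(L)$ is accepted by an evaluator with the same strata and components, and with maps $\tau'_a=\tau_{h(a)}$. Its sets $V(x)$ on $w$ are those of the original evaluator at the block boundaries of $h(w)$.*
3. *If $V(x)\cap(C_1\cup\dots\cup C_j)$ is the same for all words and positions, then the first $j$ strata can be removed.*

*Proof.* For item 1, take the until formulas of the closure as atoms. The truth values of $\psi_q=\alpha\,\mathcal U^{\mathcal A(q)}\beta$ are the least solution of

$$\psi_q(x)=\big(q\in Q_F\wedge\beta(x)\big)\vee\Big(\alpha(x)\wedge\bigvee_{q'\in\delta(q,\sigma_x)}\psi_{q'}(x+1)\Big).$$

Here $\alpha(x)$ and $\beta(x)$ are determined by the atoms of smaller depth at $x$. By induction, these are determined by $\sigma_x$ and the atoms of smaller depth at $x+1$. This has the form (1).

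For item 2, a composition of maps $X\mapsto F\cup M[X]$ that respect components is again such a map. The least solutions agree, by induction on the strata, since a finite chain can be cut at the block boundaries and reassembled.

For item 3, substitute the constant value into the remaining $F_i$ and $M_i$ and into the acceptance condition. ∎

Now consider $n\ge2$ registers, where register $i$ initially holds the value $i$. Let $\Gamma_n=S_n\cup\{e\}$, where $S_n$ is the symmetric group, acting on the right. A letter $g\in S_n$ moves the content of each register $i$ into register $ig$. The letter $e$ overwrites register $2$ with the content of register $1$. Define

$$L_n=\{w\in\Gamma_n^\omega:\text{after every prefix of }w,\text{ some register holds the value }1\}.$$

Neither $L_n$ nor its complement is empty, so no evaluator without strata accepts $L_n$.

**Lemma 2.** *For $n\ge3$ there is a substitution $h:\Gamma_n\to\Sigma^+$ with $h^{-1}(\pi_n^\omega)=L_n$.*

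*Proof.* Encode $e$ by the row $fork\;halt\;mid^{\,n-2}$, and the transposition $(i\;\,i+1)$ by the row $mid^{\,i-1}\,long\;short\;mid^{\,n-i-1}$. Encode any other permutation through a non-empty product of adjacent transpositions.

Identify position $jn+i-1$ with register $i$ after $j$ rows. The executions of $\pi_n$ from that position lead exactly to the registers that receive its content in the next row. So $j$ executions from position $0$ lead exactly to the registers holding the value $1$ after $j$ rows. The claim follows from König's lemma. ∎

The next two propositions exchange strata for registers. In both, the remaining strata keep their atoms and components. Their proofs are in Appendix A.

**Proposition 1.** *Let $n\ge10$ and $1\le k\le n/4$. Suppose that an evaluator accepts $L_n$ and that each component of its first stratum has fewer than $\binom nk$ atoms. Then $L_{n-3k}$ is accepted by an evaluator on the remaining strata.*

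**Proposition 2.** *Let $n\ge10$. Suppose that an evaluator accepts $L_n$ and that each of its first $j$ strata has at most $n/2$ atoms. Then $L_{n-2}$ is accepted by an evaluator on the remaining strata.*

*Proof of Theorem 1.* Let $k=\lfloor n/(8d)\rfloor$, and suppose that all components have fewer than $(4d)^k$ members. Lemmas 1 and 2 give an evaluator for $L_n$ with these components and at most $d$ strata. For every $m\ge n/2$ we have $m\ge10$, $k\le m/4$ and $\binom mk\ge(m/k)^k\ge(4d)^k$. Since $n-3kd\ge n/2$, Proposition 1 removes all the strata, one after another. We obtain an evaluator without strata for some $L_m$, which is impossible. ∎

*Proof of the lower bound in Theorem 2.* Suppose that the size is less than $n^2/100$. Take an evaluator for $L_n$ with one stratum per component, and call a stratum *large* if it has more than $n/4$ atoms. There are $b<n/25$ large strata.

As long as $m\ge n/2$ registers remain, Proposition 2 removes an initial sequence of strata that are not large, at a cost of two registers. Proposition 1 with $k=3$ removes a large first stratum at a cost of nine, since $\binom m3\ge(n/6)^3\ge n^2/100$. The total cost is at most $9b+2(b+1)\le n/2$. Again all the strata can be removed, which is impossible. ∎

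## 5 A matching construction

Fix a loop automaton $\mathcal A=(Q,\delta,\{q_0\})$ for $\pi$ with $m$ states, a number $1\le k\le m$, and a sequence $\sigma$. Put $R(x,y)=\delta(q_0,\sigma[x,y))$. Write $x\prec z$ if $x<z$ and $q_0\in R(x,z)$. A position is *good* if it starts an infinite $\prec$-chain, so that $\sigma\in\pi^\omega$ exactly when $0$ is good.

The construction refines two sets of positions: a set $T$ of *candidates* for being good, and a set $E$ of *checkpoints*. Define

$$Live_T(y)=\{q: q_0\in\delta(q,\sigma[y,z))\text{ for some }z\in T,\ z\ge y\}.$$

A position $x$ is *wide* if $|R(x,y)\cap Live_T(y)|\ge k$ for some checkpoint $y>x$.

The other positions are examined by following fewer than $k$ states at once. For $1\le j<k$, a *$j$-configuration* is a pair $(y,X)$ with $y\in E$, $X\subseteq Live_T(y)$ and $|X|=j$. Between $j$-configurations with the same $j$, we define:

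- $(y,X)\to(y',X')$ if $y\le y'$ and $X'\subseteq\delta(X,\sigma[y,y'))$;
- $(y,X)\Rightarrow(y',X')$ if there is $z$ with $y\le z<y'$, $q_0\in\delta(X,\sigma[y,z))$ and $X'\subseteq R(z,y')$.

A configuration is *recurrent* if each of its $\to$-successors, including itself, has a $\Rightarrow$-successor. A position $x$ is *certified* if there is a recurrent $(y,X)$ with $y>x$ and $X\subseteq R(x,y)$.

One *round* replaces $(T,E)$ with

$$T'=\{x\in T: x\text{ is wide or certified}\},\qquad E'=\{y\in E:|Live_T(y)\setminus Live_{T'}(y)|\ge k\}.$$

Start from $T_0=E_0=\mathbb N$, and let $(T_i,E_i)$ be the result of $i$ rounds. A checkpoint survives a round only if it loses at least $k$ live states. Hence $E_\ell=\emptyset$ for $\ell=\lfloor m/k\rfloor+1$. In Appendix B we express $T_i$ and $E_i$ by formulas, and show that

$$\langle\mathcal A(q_0)\rangle\bigvee_{i=1}^{\ell}\big(T_i\wedge\Box\neg E_i\big)\tag{2}$$

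defines $\pi^\omega$.

## 6 Conclusions and related work

We have determined the trade-off between depth and size for constraints describing a non-terminating loop, up to the constant in the exponent. The bounds concern constraints over the given actions. They can be avoided by changing the domain description, for instance by adding an action or a fluent that marks the iterations. In this sense they quantify what the action $begin$ of Giordano et al. (2013) saves.

Allowing formulas as tests inside programs, as in Linear Dynamic Logic (De Giacomo and Vardi 2013), does not avoid the lower bounds. A test only makes $F_i$ and $M_i$ depend on lower strata, which Definition 2 already permits.

The closest earlier work concerns expressiveness. Vardi and Wolper (1994) showed that automata connectives with finite, looping and repeating acceptance yield equally expressive temporal logics. Henriksen and Thiagarajan (1999) showed that DLTL defines all $\omega$-regular sets of action sequences. Our theorems measure the cost of replacing an infinite iteration by nested operators with finite acceptance. In LTL, by contrast, the nesting depth of until gives a strict hierarchy of expressiveness (Etessami and Wilke 2000).

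For weak alternating automata, a bounded number of alternations suffices (Gurumurthy et al. 2003), and Esparza et al. (2024) give corresponding normal forms for LTL. Kupferman and Vardi (2001) translate Büchi automata into weak alternating automata of quadratic size, and an $\Omega(n\log n)$ lower bound follows from Büchi complementation; see also Daviaud et al. (2019). Such lower bounds cannot yield Theorem 1 or Theorem 2, because the countdown automaton for $\pi_n^\omega$ is already a weak automaton of linear size.

Several ideas in our proofs come from other settings. The rounds of Section 5 resemble the peeling of run graphs by Kupferman and Vardi. Their test for a vertex having finitely many descendants is not an operator of DLTL, and our checkpoints take its place. Recurrent configurations adapt an idea of Courcoubetis and Yannakakis (1995). Proving a lower bound over a large alphabet of transitions, and encoding that alphabet afterwards, follows the full automata technique (Yan 2008). Removing the bottom layer by restricting the input is familiar from circuit complexity (Furst et al. 1984). Subgroups of small index are used to obtain small supports in lower bounds for symmetric circuits (Dawar and Wilsenach 2021).

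Two questions remain open. With unrestricted depth, the worst-case size over all programs of length $n$ lies between $\Omega(n^2)$ and $O(n^3)$. Also, our polynomial upper bounds share subformulas, and we have not determined the length needed without sharing.

## Appendix A

We prove Propositions 1 and 2. A *permutation word* is a word $t$ over the letters in $S_n$, and $[t]$ denotes its product. We use the following special case of Theorem 5.2A of Dixon and Mortimer (1996), applied to the even elements of $H$.

**Small index theorem.** *Let $n\ge10$ and $1\le k\le n/4$. If $H\le S_n$ has index less than $\binom nk$, then there is a set $D$ of fewer than $k$ points such that $H$ contains every even permutation fixing $D$ pointwise.*

### Proof of Proposition 1

The first stratum depends on no other, so we can regard it as an automaton $\mathcal B$ with states $C_1\cup\{\top\}$. On a letter $a$, its transitions are the pairs in $M_1(a,\emptyset)$, the pairs $(p,\top)$ with $p\in F_1(a,\emptyset)$, and $(\top,\top)$. An atom $p\in C_1$ is in $V(x)$ exactly when some word $w[x,y)$ leads from $p$ to $\top$.

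Fix a permutation word $u$ such that every element of $S_n$ is the product of a prefix of $u$. Put $U=u^{|\mathcal B|}$, where $|\mathcal B|$ is the number of states.

**Lemma 3.** *Suppose that a permutation word $t$ has the factor $U$ and leads from $p$ to $q$ in $\mathcal B$. Then there is a set $D$ of fewer than $k$ registers with the following property. For each even $\gamma$ fixing $D$ pointwise, some permutation word $t'$ has the factor $U$, leads from $p$ to $q$, and satisfies $[t']=\gamma[t]$.*

*Proof.* Fix a run on $t$. By the pigeonhole principle, $t=t_1u^jt_2$ with $j\ge1$, where the run is in the same state $\bar p$ before and after $u^j$. The products of the permutation words leading from $\bar p$ to $\bar p$ form a submonoid of $S_n$, hence a subgroup $H$.

Suppose that, on this loop, two prefixes $u_1,u_2$ of $u$ reach the same state. Write $u^j=u_1y$. Both $u_1y$ and $u_2y$ lead from $\bar p$ to $\bar p$, so $[u_2][u_1]^{-1}\in H$. The products of the prefixes of $u$ exhaust $S_n$. Hence the index of $H$ is at most the number of states on the loop. The loop stays in one component or in $\{\top\}$, so this number is less than $\binom nk$.

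Let $D_0$ be given by the small index theorem, and put $D=D_0[t_1]^{-1}$. If $\gamma$ is even and fixes $D$ pointwise, then $[t_1]^{-1}\gamma[t_1]\in H$. It is therefore the product of a permutation word $v$ leading from $\bar p$ to $\bar p$. Take $t'=t_1\,v\,(u^j)^{1+|\mathcal B|\,n!}\,t_2$. ∎

Call a word *padded* if it has the form $t_1e\,t_2e\cdots t_\ell e\,t_{\ell+1}$, where $\ell\ge0$, all $t_j$ are permutation words, and $t_1,\ldots,t_\ell$ have the factor $U$. Concatenations of padded words are padded.

For distinct registers $i,j$, the assignment $j:=i$ copies the content of $i$ into $j$. It is performed by the padded word $Ugeg'$, where $[U]g$ maps $i$ to $1$ and $j$ to $2$, and $g'=([U]g)^{-1}$.

Put $r=n-3k$. Call a word *neutral* if it restores the initial contents of registers $1,\ldots,r$. Let $f$ be the concatenation of the padded words for the assignments

$$r+1:=i,\quad r+2:=i,\quad\ldots,\quad r+k:=i,$$

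taken for $i=1,\ldots,r$ in this order. The word $f$ is neutral. Its purpose is to make more copies of each value than a run can constrain.

**Lemma 4.** *If $v$ is padded and $fv$ leads from $p$ to $\top$, then some neutral padded word leads from $p$ to $\top$.*

*Proof.* Write $fv=t_1e\cdots t_\ell e\,t_{\ell+1}$ and fix a run on it. Let $g_j=[t_1\cdots t_j]$, with $g_0$ the identity. The operation $o_j=g_j\,e\,g_j^{-1}$ is an assignment. Let $O_j$ be the set of its two registers. For $j=(i-1)k+b$, with $1\le i\le r$ and $1\le b\le k$, the assignment $o_j$ is $r+b:=i$.

Apply Lemma 3 to each $t_j$ with $j\le\ell$, and let $D_j$ be the image under $g_{j-1}^{-1}$ of the resulting set. For any even $\gamma_j$ fixing $D_j$ pointwise, we can then replace $t_j$ by a word with product $g_{j-1}^{-1}\gamma_jg_j$. After these replacements the word is still padded and still leads from $p$ to $\top$. Its effect on the registers is that of the sequence

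$$\gamma_1\,o_1\,\gamma_2\,o_2\cdots\gamma_\ell\,o_\ell\;g_{\ell+1}.$$

We choose the $\gamma_j$ so that none of the values $1,\ldots,r$ is lost. Call $\gamma_jo_j$ *step $j$*, and put $D_{\ell+1}=\emptyset$.

For $j=(i-1)k+b$ as above, put $K_j=\{i,\ldots,r+b-1\}$ and call the values $1,\ldots,i-1$ *released*. For $j>rk$, put $K_j=\emptyset$ and call all of $1,\ldots,r$ released. We maintain two conditions before step $j$, for $1\le j\le\ell+1$:

- (a) If $j\le rk$, registers $i,\ldots,r$ hold their initial values, and registers $r+1,\ldots,r+b-1$ hold the value $i$.
- (b) Each released value is held by a register outside $D_j\cup K_j$.

Both hold for $j=1$. Assume them for some $j\le\ell$, and let $P$ consist of one register as in (b) for each released value. Then $|P|+|K_j|\le r+k-1$. The number of registers outside $D_j\cup K_j\cup D_{j+1}\cup O_j$ is at least

$$n-|K_j|-2(k-1)-2=r+k-|K_j|>|P|.$$

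Hence some permutation fixes $D_j\cup K_j$ pointwise and moves $P$ into those registers. At least $k+2$ registers lie outside $D_j\cup K_j\cup P$. If the permutation is odd, precede it by a transposition of two of them. This defines $\gamma_j$.

Condition (a) is preserved, because $\gamma_j$ fixes $K_j$ and, for $j\le rk$, $o_j$ is the assignment $r+b:=i$. The values already released are not affected by $o_j$, and they are held outside $D_{j+1}\cup K_j\cup O_j$, which contains $D_{j+1}\cup K_{j+1}$.

A new value is released only when $j\le rk$ and $b=k$. In that case the value $i$ is held by all of $r+1,\ldots,r+k$. None of these registers is in $K_{j+1}$, and one of them is outside $D_{j+1}$, since $|D_{j+1}|<k$. So (b) is preserved too.

At the end, all the values $1,\ldots,r$ are present. Append a permutation letter that returns them to their initial registers. The resulting word is neutral and padded, and it leads from $p$ to $\top$. ∎

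For a finite word $z$, let $Acc(z)$ be the set of atoms from which $z$ leads to $\top$. This set can only grow when $z$ is extended. Choose a neutral padded $z$ for which $|Acc(z)|$ is maximal. We claim that

$$Acc(zfv)=Acc(z)\quad\text{for every padded }v.\tag{3}$$

Indeed, suppose that $z$ leads from an atom $p$ to $p'$, and $fv$ leads from $p'$ to $\top$. By Lemma 4, some neutral padded $v'$ leads from $p'$ to $\top$. Then $zv'$ is neutral and padded, and $Acc(zv')\supseteq Acc(z)\cup\{p\}$. By maximality, $p\in Acc(z)$.

For $a\in\Gamma_r$, let $\bar a$ be a padded word acting as $a$ on registers $1,\ldots,r$. Let $c$ be a padded word performing $j:=1$ for all $j>r$. Define

$$h(a)=z\,f\,\bar a\,c.$$

At each block boundary of $h(w)$, the first $r$ registers have the same contents as in the $r$-register computation on $w$. From the end of the first block onwards, the other registers duplicate register $1$ at each boundary. A lost value never returns, so $h^{-1}(L_n)=L_r$.

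Every non-empty concatenation of blocks has the form $zfv$ with $v$ padded. By (3), the first stratum has the value $Acc(z)$ at every block boundary of every $h(w)$. Items 2 and 3 of Lemma 1 complete the proof. ∎

### Proof of Proposition 2

In this proof the maps $\tau_u$ are restricted to the first $j$ strata. By Bertrand's postulate, there is a prime $p$ with $n/2<p\le n$.

We first show that, for each word $u$, the powers of $\tau_u$ are ultimately periodic with a period prime to $p$. We use induction on the number of strata. Let $\ell$ be such a period for the lower strata, and let the next stratum have $s\le n/2$ atoms.

Start from any argument. After enough iterations, the value of the lower strata is fixed by $\tau_u^\ell$. This map then acts on the next stratum as some $X\mapsto F\cup M[X]$, whose $i$-th iterate is

$$X\mapsto F\cup M[F]\cup\dots\cup M^{i-1}[F]\cup M^i[X].$$

The part involving $F$ is increasing in $i$, so it stabilizes. For $i\ge s$ we have $M^i\subseteq M^{i+s!}$, because a path of length $i$ contains a cycle of length at most $s$, which can be repeated. Hence $M^i=M^{i+s!}$ for large $i$. So $\ell\cdot s!$ is a period, and it is prime to $p$.

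Now consider the finite semigroup $Z$ of the pairs $(\tau_t,[t])$, for non-empty permutation words $t$. Take an idempotent $\epsilon=(\theta,\mathrm{id})$ in its minimal ideal. Then $G=\epsilon Z\epsilon$ is a group, and its second projection is all of $S_n$. Consequently $G_0=\{g:(\theta,g)\in G\}$ is a normal subgroup of $S_n$.

If $G_0$ were trivial, the first projection would be injective on $G$. Since $p$ divides $|G|$, some $\tau_t$ would then generate a cyclic group of order $p$, contrary to what we have just shown. So $G_0$ contains all even permutations. For each even $g$, choose a permutation word $t_g$ with $[t_g]=g$ and $\tau_{t_g}=\theta$.

For each $a\in\Gamma_{n-2}$ there are even $g,g'$ such that $geg'$ acts as $a$ on the first $n-2$ registers and transfers no content between them and the last two:

- For $a=e$, take both to be the identity.
- For a permutation $a$, take $g=(1\;\,n-1)(2\;\,n)$, so that $geg$ is the assignment $n:=n-1$. Take $g'=ga$, followed by $(n-1\;\,n)$ if $a$ is odd.

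Put $h(a)=t_g\,e\,t_{g'}$. Then $h^{-1}(L_n)=L_{n-2}$, and $\tau_{h(a)}=\theta\circ\tau_e\circ\theta$ for all $a$. After this substitution, the equations for the first $j$ strata depend neither on the word nor on the position. Their least solution is therefore constant, and Lemma 1 removes them. ∎

## Appendix B

We prove Theorem 3 and the upper bound in Theorem 2, using the notation of Section 5.

**Lemma 5.** *Every certified position is good. If $E$ is infinite and $T$ contains all good positions, then so does $T'$.*

*Proof.* Let $x$ be certified by $(y_0,X_0)$. The relation $\to$ is reflexive and transitive, and it contains $\Rightarrow$. Recurrence therefore gives an infinite chain $(y_0,X_0)\Rightarrow(y_1,X_1)\Rightarrow\cdots$. The positions $z_1,z_2,\ldots$ witnessing its steps satisfy $x\prec z_1\prec z_2\prec\cdots$, so $x$ is good.

For the second claim, let $x$ be good and not wide. Choose $x=x_0\prec x_1\prec\cdots$ and a run $\rho$ that is in $q_0$ at every $x_i$. All $x_i$ are good, so they belong to $T$. For checkpoints $y>x_i$, put

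$$W_i(y)=R(x_i,y)\cap Live_T(y).$$

Then $\rho(y)\in W_i(y)$, and $W_{i+1}(y)\subseteq W_i(y)$ for $y>x_{i+1}$. The numbers $j_i=\limsup_{y\in E}|W_i(y)|$ are thus non-increasing and lie between $1$ and $k-1$. They have a constant value $j$ from some index $i_0$ onwards.

Choose a checkpoint $y>x_{i_0}$ such that $X=W_{i_0}(y)$ has $j$ elements and $|W_{i_0}(y')|\le j$ at all later checkpoints. If $(y,X)\to(y',X')$, then $X'\subseteq W_{i_0}(y')$. Comparing cardinalities gives equality, so $\rho(y')\in X'$.

Take $i\ge i_0$ with $x_i\ge y'$, and a checkpoint $y''>x_i$ with $|W_i(y'')|=j$. Then $z=x_i$ witnesses $(y',X')\Rightarrow(y'',W_i(y''))$. Hence $(y,X)$ is recurrent. As $X\subseteq R(x,y)$, the position $x$ is certified. ∎

**Lemma 6.** *If $x\in T'$ and $E'$ has no element $y\ge x$, then $x$ is good.*

*Proof.* If $x$ is certified, apply Lemma 5. Otherwise $R(x,y)\cap Live_T(y)$ has at least $k$ states for some $y\in E$ with $y>x$. Since $y\notin E'$, one of these states is in $Live_{T'}(y)$. Thus $x\prec z$ for some $z\in T'$, and $z$ again satisfies the hypothesis. Repeating the argument, we either reach a certified position or build an infinite $\prec$-chain. ∎

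### Proof of Theorem 3

By Lemma 6, if (2) holds at $0$, then $0$ is good. Conversely, let $i\ge1$ be the least index for which $E_i$ is finite. By Lemma 5, $T_i$ contains all good positions. If $0$ is good, a sufficiently late member of a $\prec$-chain from $0$ satisfies $T_i\wedge\Box\neg E_i$. So (2) holds.

It remains to express a round in DLTL. Let $X$ and $Y$ range over the $N$ non-empty subsets of $Q$ with at most $k$ elements. Consider the automaton on these sets that has an $a$-transition from $X$ to $Y$ whenever $Y\subseteq\delta(X,a)$. A non-empty word $v$ leads from $X$ to $Y$ exactly when $Y\subseteq\delta(X,v)$. For the "if" direction, choose one run of $\mathcal A$ from $X$ to each element of $Y$, and collect their states at each step.

Write $\langle X\leadsto Y\rangle$ and $[X\leadsto Y]$ for the modalities indexed by these non-empty words. For a fixed $Y$, they all use one automaton with $2N$ states, in which each set has a non-final copy serving as an initial state. Given formulas $T$ and $E$, define

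$$\begin{aligned}
live_q&=\langle\mathcal A(q)\rangle T,\\
conf_X&=E\wedge\textstyle\bigwedge_{q\in X}live_q,\\
hit_j&=\textstyle\bigvee_{|Y|=j}\langle\{q_0\}\leadsto Y\rangle\,conf_Y,\\
next_X&=\textstyle\bigvee_{q\in X}\langle\mathcal A(q)\rangle\,hit_{|X|},\\
rec_X&=conf_X\wedge next_X\wedge\textstyle\bigwedge_{|Y|=|X|}[X\leadsto Y](\neg conf_Y\vee next_Y),\\
T'&=T\wedge\big(hit_k\vee\textstyle\bigvee_{|X|<k}\langle\{q_0\}\leadsto X\rangle\,rec_X\big),\\
E'&=E\wedge\textstyle\bigvee_{|X|=k}\bigwedge_{q\in X}\big(live_q\wedge\neg\langle\mathcal A(q)\rangle T'\big).
\end{aligned}$$

The formula $hit_k$ holds at the wide positions. For $|X|<k$, the formula $conf_X$ holds at $y$ when $(y,X)$ is a configuration. In that case $next_X$ says that it has a $\Rightarrow$-successor, and $rec_X$ says that it is recurrent. So $T'$ and $E'$ have the intended meaning.

We start with $T_0=E_0=\top$. A round adds $O(N^2)$ formulas to the closure, since $k\le m\le N$, and it adds at most six to the depth. Formula (2) thus has size $O(mN^2)$ and depth at most $6\lfloor m/k\rfloor+8$.

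Taking $k=1$ gives size $O(m^3)$. For $14\le d\le m$, take $k=\lceil 6m/(d-8)\rceil$. Then $k\le m$, the depth is at most $d$, and $k=O(m/d)$. Moreover $m\le N\le(3m/k)^k\le d^k$, so the size is $d^{O(m/d)}$. ∎

### Proof of the upper bound in Theorem 2

Use the countdown automaton of Example 2, with $k=1$. The formulas $next_X$ and $rec_X$ are then not needed, and only $hit_1$ contributes more than $O(n)$ to a round.

The formula $hit_1$ holds at $x$ when $x\prec z$ for some $z\in T$ such that the interval $(x,z]$ contains a checkpoint. Let $\pi_{n,j}$ be the summand of $\pi_n$ whose words have length $j$. Singling out the iteration that reaches or passes the checkpoint, we can replace $hit_1$ with

$$\langle\pi_n^*\rangle\bigvee_{j=n-1}^{n+1}\Big(\langle\Sigma^1+\dots+\Sigma^{j}\rangle E\;\wedge\;\langle\pi_{n,j};\pi_n^*\rangle T\Big).$$

Each of these seven programs has an automaton with $O(n)$ states. There are $O(n)$ rounds, so the size is $O(n^2)$ and the depth is $O(n)$. ∎

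## References

Büchi, J. R. 1962. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press, 1–11.

Claßen, J. and Lakemeyer, G. 2008. A logic for non-terminating Golog programs. In *Proc. KR 2008*, 589–599.

Courcoubetis, C. and Yannakakis, M. 1995. The complexity of probabilistic verification. *Journal of the ACM* 42, 4, 857–907.

Daviaud, L., Jurdziński, M., and Lehtinen, K. 2019. Alternating weak automata from universal trees. In *Proc. CONCUR 2019*. arXiv:1903.12620.

Dawar, A. and Wilsenach, G. 2021. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986.

De Giacomo, G. and Vardi, M. Y. 2013. Linear temporal logic and linear dynamic logic on finite traces. In *Proc. IJCAI 2013*, 854–860.

Dixon, J. D. and Mortimer, B. 1996. *Permutation Groups*. Springer.

Esparza, J., Rubio, R., and Sickert, S. 2024. Efficient normalization of linear temporal logic. *Journal of the ACM* 71, 2. arXiv:2310.12613.

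Etessami, K. and Wilke, T. 2000. An until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic. *Information and Computation* 160, 88–108.

Furst, M., Saxe, J. B., and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17, 13–27.

Giordano, L., Martelli, A., and Theseider Dupré, D. 2013. Reasoning about actions with temporal answer sets. *Theory and Practice of Logic Programming* 13, 2, 201–225. Preprint on arXiv, October 2011.

Gurumurthy, S., Kupferman, O., Somenzi, F., and Vardi, M. Y. 2003. On complementing nondeterministic Büchi automata. In *Proc. CHARME 2003*, 96–110.

Henriksen, J. G. and Thiagarajan, P. S. 1999. Dynamic linear time temporal logic. *Annals of Pure and Applied Logic* 96, 187–207.

Kupferman, O. and Vardi, M. Y. 2001. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic* 2, 3, 408–429.

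Vardi, M. Y. and Wolper, P. 1994. Reasoning about infinite computations. *Information and Computation* 115, 1, 1–37.

Yan, Q. 2008. Lower bounds for complementation of ω-automata via the full automata technique. *Logical Methods in Computer Science* 4, 1.
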